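# Deadlines and the Optimality of Routing in Peer-to-Peer Video Conferencing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Ponec, Sengupta, Li and Chou proved that when peer uplinks are the only bottlenecks of a multi-party conference, routing on trees of depth two achieves every rate vector that network coding can achieve. We study how far this theorem extends when packets must meet an end-to-end deadline $D$ and propagation delays form a metric of diameter $\Delta$. The theorem holds for $D\ge 2\Delta$. For every rational ratio $D/\Delta$ in $[1,2)$, we construct conferences of $n$ peers, without helpers, in which coding across sessions beats all routing and intra-session coding by a factor $n^{1-o(1)}$. The factor can never exceed $n-1$. We then determine the extra delay that routing needs to catch up in the worst case. Depth-two trees with deadline $2D$ achieve every rate vector that any code achieves with deadline $D$. With any deadline below $2D$, routing and intra-session coding can still lose a factor $\Omega(n^{1/3})$ in conferences with helpers.**

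## I. Introduction

A Peer-to-Peer (P2P) video conference has two scarce resources. The uplinks of the peers limit the video rates, and the need for interaction limits the time a packet may spend in the network. The two interact, since relaying a packet saves uplink bandwidth at its source but lengthens its path.

Chen, Ponec, Sengupta, Li and Chou [1] settled the use of the first resource. If uplinks are the only bottlenecks and every participant receives every stream, then packing *Mutualcast trees*, which have depth at most two, achieves the whole network coding rate region. Their utility maximization framework rests on this theorem. They also point to the small depth of the trees as the reason their system suits a delay budget such as 150 ms.

The optimality theorem, however, has no deadline in it, and a two-hop path can take twice as long as the slowest direct link. When the budget is smaller than that, some trees become unusable. We ask whether routing is still optimal in this case and, if it is not, how much additional delay it needs to match coding.

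### A. Related Work

Without deadlines, routing is optimal in several uplink-limited settings. Li, Chou and Zhang [2] treated one source with helpers; see also [3]. The result was extended to groups with identical or disjoint receivers [1], [4], and to multi-resolution streaming [5]. The Celerity system [6] packs delay-bounded two-hop trees for conferencing.

Wang and Chen [7] discovered that deadlines can create a coding gain. For a single unicast in a directed network with link capacities, they obtained gains approaching 2. Chekuri, Kamath, Kannan and Viswanath [8] bounded that gain by $O(\log D)$. For multiple unicasts in undirected networks, the worst-case gain in completion time is polylogarithmic [9]. A throughput gain in such networks was found recently [10], and its worst case is logarithmic in the number of sessions [11].

Gains linear in the number of sessions are classical in directed networks with link capacities [12]. Those examples do not carry over directly to a P2P overlay. Here all links are present and none has a capacity of its own. By the triangle inequality, a peer with a large uplink can also bypass any bottleneck without adding delay. To our knowledge, no polynomial gain was previously known in this model.

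Our constructions borrow several ideas. One is the family of induced matchings that Ruzsa and Szemerédi [13] obtained from Behrend's sphere argument [14]. Induced matchings were used for shared channels in [15], and sending one XOR per matching is the coded caching scheme of [16]. We compute these XORs one coordinate at a time, as in Yates's algorithm [17]. Our second example uses the row and column parities of a product code [18]. Lemma 1 adapts the edge-cut argument used for deadlines in [7], [8].

### B. Our Contributions

All results concern a complete overlay with uplink constraints and metric delays, in which every participant receives every stream.

- **A Nearly Linear Coding Gain:** The theorem of [1] survives when $D\ge2\Delta$. At every rational ratio $D/\Delta\in[1,2)$ it can fail by a factor $n/2^{O(\sqrt{\log n})}$, even without helpers and even if intra-session coding is allowed. The exponent of $n$ is optimal.
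- **Twice the Deadline Suffices:** Mutualcast trees of delay at most $2D$ match every code with deadline $D$, wherever the helpers are located. The code may be nonlinear and may mix different sessions and time slots.
- **Twice the Deadline Is Necessary:** With helpers, the loss can be $\Omega(n^{1/3})$ for all deadlines below $2D$. The exponent does not decay as the deadline approaches $2D$.

Section II gives the model and a cut bound. Section III compares coding and routing at equal deadlines, and Section IV allows routing a longer one. Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Conferences with Deadlines

A conference has a set $V$ of $n$ peers, divided into participants $R$ and helpers $H$. Each participant is the source of one session, whose receivers are the other $N=|R|-1\ge2$ participants. Peer $v$ has uplink capacity $C_v$. We write $C(A)=\sum_{v\in A}C_v$, and likewise for other vectors.

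Any peer $u$ can send to any peer $v$ with delay $d(u,v)$. Here $d$ is an integer-valued metric on $V$, and $\Delta$ is its diameter. The deadline $D$ is an integer with $d(s,t)\le D$ for all $s,t\in R$, as is necessary if all participants are to have positive rates. Queuing delay is not modeled.

A *scheme* for a rate vector $z=(z_s)_{s\in R}$, with block length $L$ and horizon $T$, operates as follows.

- In each slot $\tau=1,\dots,T$, participant $s$ generates a packet $X_s[\tau]$ of $b_s=\lceil Lz_s\rceil$ bits. Packets are uniform and independent.
- In each slot $\tau=1,\dots,T+D$, peer $u$ sends a string to each other peer $v$, which arrives in slot $\tau+d(u,v)$. The string is a function of what $u$ has generated or received up to and including slot $\tau$. The lengths are fixed in advance, and in each slot they sum over $v$ to at most $LC_u$.
- In slot $\tau+D$, each participant estimates every packet generated in slot $\tau$.

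The vector $z$ is *achievable* if, for every $T$ and $\epsilon>0$, there are schemes with arbitrarily large $L$ in which each estimate is wrong with probability at most $\epsilon$.

### B. Three Rate Regions

Let $Z_{\rm code}(D)$ be the closure of the set of achievable vectors.

A scheme is *separable* if each string consists of one fixed-length field per session, and the fields and estimates of a session are computed only from packets and fields of that session. This covers routing on trees of any depth, time-varying routing, and all intra-session coding. Let $Z_{\rm sep}(D)$ be the corresponding region.

In the Mutualcast tree $(s,v)$, source $s$ sends to the relay $v$, which forwards to all remaining participants. The choice $v=s$ gives the depth-one tree, or simulcast. Let $Z_{\rm mc}(D)$ be the region obtained by packing those Mutualcast trees that reach every participant within delay $D$. Then
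$$Z_{\rm mc}(D)\subseteq Z_{\rm sep}(D)\subseteq Z_{\rm code}(D).$$

We write $r_{\rm code}(D)$ and $r_{\rm sep}(D)$ for the largest rate that all participants can have simultaneously in the respective regions. Every $z\in Z_{\rm code}(D)$ satisfies
$$z_s\le C_s,\qquad s\in R. \tag{1}$$
Indeed, given the packets of the other sources, everything received outside $s$ is a function of the strings sent by $s$, and Fano's inequality applies. Simulcast therefore achieves $z/N$, so
$$r_{\rm code}(D)\le (n-1)\,r_{\rm sep}(D). \tag{2}$$

### C. A Cut Bound for Separable Schemes

Our examples have *weak* peers with small uplinks and *strong* peers with large ones. The next lemma counts the copies of a stream that weak peers must hand to strong peers.

**Lemma 1:** Partition $V$ into a weak set $W$ and a strong set $U$, and let $S\subseteq W\cap R$. For each $s\in S$, let $Q_s\subseteq U\cap R$ be such that the sets
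$$A(s,t)=\{a\in U:\ d(s,a)+d(a,t)\le D'\},\qquad t\in Q_s,$$
are pairwise disjoint. Then every $z\in Z_{\rm sep}(D')$ satisfies
$$\sum_{s\in S}|Q_s|\,z_s\le C(W).$$

*Proof:* See Appendix A. ■

## III. Coding Gain at Equal Deadlines

If $D\ge2\Delta$, every Mutualcast tree is on time, and routing is optimal by [1]. Below this ratio, the simulcast guarantee (2) is nearly the best general guarantee for routing.

**Theorem 1:** There is an absolute constant $c$ with the following property. For every rational $\rho\in[1,2)$, there are conferences with arbitrarily large $n$, no helpers, and $D=\rho\Delta$, in which
$$r_{\rm code}(D)\ge1\qquad\text{and}\qquad r_{\rm sep}(D)\le \frac{2^{c\sqrt{\log_2 n}}}{n}.$$
Rate 1 is achieved without error by forwarding and by XORs of packets generated in the same slot.

*Proof:* See Appendix B. ■

In the construction, each of $n^{1-o(1)}$ weak sources has $n^{1-o(1)}$ critical receivers. No strong peer can serve two critical receivers of the same source on time. By Lemma 1, a separable scheme at unit rate needs $n^{2-o(1)}$ units of weak uplink.

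With coding, a strong relay receives one XOR of many streams. Each receiver that uses this XOR already knows all of its terms but one. Computing the XORs separately would cost as much as routing, so the weak peers share partial sums. This brings their total load down to $n^{1+o(1)}$.

The gain does not depend on an exact tie with the deadline. For fixed even $k\ge6$, the same construction gives a gain $\Omega(n^{1-7/(k+2)})$ against separable schemes with any deadline below $(1+\frac1{4k})D$. This is also shown in Appendix B.

## IV. Trading Delay for Coding

### A. Twice the Deadline Suffices

When $\Delta\le D$, all Mutualcast trees have delay at most $2D$, and [1] shows that they match any code. The difficulty lies with distant helpers. They enlarge the deadline-free region, but trees through them may be arbitrarily slow. A code might still exploit them, because late packets can serve to cancel interference [7].

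Let $\ell(v)=\min_{t\in R}d(v,t)$. For $s\in R$ and $I\subseteq R$, define
$$H_s=\{h\in H:\ d(s,h)+\ell(h)\le D\},\qquad H_I=\bigcup_{s\in I}H_s .$$
Thus $H_s$ contains the helpers through which $s$ can reach some participant on time.

**Lemma 2:** For every $z\in Z_{\rm code}(D)$ and every $I\subseteq R$,
$$z(R)+(N-1)\,z(I)\le C(R)+\Big(1-\frac1N\Big)C(H_I). \tag{3}$$

*Proof:* See Appendix C. ■

For $I=R$ and $H_I=H$, this is the outer bound derived in [1, Appendix A]. With a deadline there is one inequality for each set of sources. Together they form the Hall conditions for assigning streams to relays.

**Theorem 2:** In every conference, $Z_{\rm code}(D)\subseteq Z_{\rm mc}(2D)$. Source $s$ needs only the trees $(s,v)$ with $v\in R\cup H_s$.

*Proof:* See Appendix D. ■

Consequently, for any utility function of the source rates, optimizing over these trees does at least as well as any code with deadline $D$.

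### B. Twice the Deadline Is Necessary

**Theorem 3:** For every integer $g\ge2$ and every positive multiple $D$ of 4, there is a conference with helpers and $n\le(g+2)^3$ peers in which
$$r_{\rm code}(D)\ge1\qquad\text{and}\qquad r_{\rm sep}(D')\le 8/g\quad\text{for all } D\le D'<2D .$$
Rate 1 is again achieved without error by forwarding and XORs.

*Proof:* See Appendix E. ■

The construction addresses the following obstacle. If two sources feed a nearby coding peer, they are close to each other. Given extra time, one of them can then use the relays that deliver the other's packets as side information. We block this by decoding in two stages, so that the side information for the second stage is itself delivered in coded form. A routing shortcut then needs two detours, each of length $D/2$.

### C. Conferences with Few Sites

Large gains against a relaxed deadline require many well-separated locations.

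**Proposition 1:** Suppose $V$ can be partitioned into $m$ sites, each of diameter at most $\delta$. If $z\in Z_{\rm code}(D)$, then $z/(m+1)$ is achieved by packing trees of depth at most two and delay at most $D+2\delta$. These trees may use several relays.

*Proof:* See Appendix F. ■

Table I collects the worst-case results.

**TABLE I. Worst-case value of $r_{\rm code}(D)/r_{\rm sep}(D')$**

| Deadline $D'$ | Condition | Ratio |
|---|---|---|
| $D$ | $D\ge2\Delta$ | 1, by [1] |
| $D$ | fixed rational $D/\Delta\in[1,2)$ | $n^{1-o(1)}$ |
| $\lfloor\beta D\rfloor$ | any $1\le\beta<2$ | between $\Omega(n^{1/3})$ and $n-1$ |
| $2D$ | none | at most 1 |

## V. Conclusion and Future Work

In uplink-limited conferences with metric delays, the worst-case optimality of routing has a sharp boundary. Once the deadline falls below twice the diameter, coding across sessions can gain almost a factor $n$. Doubling the deadline lets Mutualcast trees recover the entire loss, while any smaller relaxation can leave a polynomial gap.

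We have not determined the exponent of this gap just below $2D$; it lies between $1/3$ and 1. Our examples use large, specially designed metrics, and they do not show how much coding gains on measured Internet delays. Both questions remain open.

## Appendix

We denote entropy by $\mathbb H$ and put $[q]=\{0,\dots,q-1\}$. Let $\xi=1+\epsilon\max_s b_s$. By Fano's inequality, a packet has entropy at most $\xi$ given any data that determine a participant's estimate of it. *Passing to the limit* means dividing by $TL$ and letting $L\to\infty$, $\epsilon\to0$ and $T\to\infty$. The resulting inequalities extend to the closure of the achievable set.

### A. Proof of Lemma 1

Fix $s\in S$ and $t\in Q_s$. Let $M_{s,t}$ consist of all fields of session $s$ sent from $W$ to $A(s,t)$. We claim that the estimate of $X_s[\tau]$ at $t$ is a function of $M_{s,t}$ and $X_s[1],\dots,X_s[\tau-1]$.

Trace the computation of the estimate backwards, stopping at fields in $M_{s,t}$. Suppose the trace reaches a packet $X_s[\tau']$ with $\tau'\ge\tau$. It then gives a walk from $s$ to $t$ of delay at most $D'$ with no link from $W$ to $A(s,t)$. But the walk starts in $W$ and ends in $U$, and its first strong peer lies in $A(s,t)$ by the triangle inequality. This contradiction proves the claim.

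The chain rule and Fano's inequality now give $\mathbb H(M_{s,t})\ge T(b_s-\xi)$. The collections $M_{s,t}$ for different pairs $(s,t)$ have no field in common, and all of them are sent by $W$. Hence
$$\sum_{s\in S}|Q_s|\,T(b_s-\xi)\le (T+D')\,L\,C(W).$$
Passing to the limit completes the proof. ■

### B. Proof of Theorem 1

*Parameters.* Write $\rho=p/p'$ with positive integers $p'\le p<2p'$. Let $k\ge2$ be even and let $q\ge2$. Put
$$D=4pk,\qquad \Delta=4p'k,\qquad \eta=(D-k)/2 .$$
Then
$$D=2\eta+k,\qquad 3\eta>D,\qquad \eta+\Delta>D,\qquad \Delta\le D. \tag{4}$$

The squared Euclidean norm takes at most $kq^2$ values on $[q]^k$. So for some $\mu$, the set $B=\{v\in[q]^k:\|v\|^2=\mu\}$ has at least $q^{k-2}/k$ elements. By strict convexity,
$$v,v',v''\in B\ \text{ and }\ v+v'=2v''\quad\Longrightarrow\quad v=v'=v''. \tag{5}$$

*Peers.* Every peer is a participant. The weak peers have uplink $q+1$ and form $k+1$ layers, to which we assign heights.

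- Layer 0 has the peers $s_x=(0,x,0)$ for $x\in[q]^k$, at height 0.
- Layer $i$, for $1\le i\le k$, has the peers $(i,w,r)$ for $w\in[2q]^k$ and $r\in[kq^2]$, at height $\eta+i-1$.

The strong peers have uplink $2n$ and are of three kinds.

- There is a peer $a_w$ for each $w\in[2q]^k$, at height $\eta+k$.
- There is a peer $t_y$ for each $y\in[3q]^k$, at height $D$.
- There is a peer $h_u$ for each weak peer $u$. It has no height.

Let $S$ be layer 0, and put $Q_{s_x}=\{t_{x+2v}:v\in B\}$. For the other weak peers put $Q_u=\emptyset$.

*Delays.* Let $d$ be the shortest-path metric of the undirected multigraph with the following edges.

1. *Layer edges* have length equal to the height difference of their ends. They join $(i-1,w,r)$ to $(i,w+\alpha e_i,r+\alpha^2)$ for $\alpha\in[q]$, whenever both peers exist, where $e_i$ is the $i$-th unit vector. They also join $(k,w,\mu)$ to $a_w$, and $a_w$ to $t_{w+v}$ for $v\in B$.
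2. *Private edges* join $h_u$ to $u$ with length $\eta$. They also join $h_u$ to every peer outside $Q_u\cup\{u,h_u\}$ with length $\eta+k$.
3. *Direct edges* of length $\Delta$ join all pairs of peers.

The delay between the ends of an edge is at most its length. In the code below, a peer that receives a string early holds it until the nominal time.

*The code.* We describe the treatment of the packets of one slot. It is repeated in every slot.

Each strong peer sends its own packet directly to all other peers. Each weak peer $u$ sends its own packet to $h_u$, which forwards it to all other peers outside $Q_u$. These packets arrive within delay $D$. It remains to deliver the packet $X_x$ of $s_x$ to $Q_{s_x}$.

Peer $s_x$ sends $X_x$ along its upward layer edges. Each peer in layers $1,\dots,k$, and each $a_w$, sends the XOR of its inputs from below along its upward layer edges. It does so at the time offset given by its height, and an empty XOR is zero. Weak peers send at most $q+1$ packets per slot, and strong peers at most $2n$.

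Upward paths from $s_x$ to layer $k$ correspond bijectively to vectors $v\in[q]^k$. The path for $v$ ends at $(k,x+v,\|v\|^2)$. Hence $a_w$ forwards
$$Y_w=\bigoplus_{v\in B:\ w-v\in[q]^k}X_{w-v}.$$
Let $y=x+2v$ with $v\in B$. Peer $t_y$ receives $Y_{x+v}$ by the deadline, and this sum contains $X_x$. Any other term $X_{x'}$ has $x'=x+v-v'$ with $v'\in B\setminus\{v\}$. By (5), $y-x'=v+v'\notin 2B$, so $t_y$ receives $X_{x'}$ from $h_{s_{x'}}$. Thus $t_y$ recovers $X_x$, and $r_{\rm code}(D)\ge1$.

*Separable schemes.* Let $P$ be a walk of length at most $D$ in the multigraph, from $s=s_x$ to some $t\in Q_s$. We claim that $P$ is a single direct edge or an upward path of layer edges.

If $P$ has one edge, that edge is direct. Suppose it has at least two. Every edge at $s$, at $t$, or at a peer $h_u$ has length at least $\eta$. Since $\eta+\Delta>D$, the walk has no direct edge. Since $3\eta>D$, only its first and last edges have length at least $\eta$.

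If $P$ visits some $h_u$, it must therefore be $(s,h_u,t)$. Its second edge has length $\eta+k$, so its first has length $\eta$, and $u=s$. But no private edge joins $h_s$ to $t\in Q_s$. Hence $P$ uses only layer edges. It gains height $D$ within length $D$, so it never descends. This proves the claim.

The claim gives $d(s,t)=\Delta$, so the diameter is exactly $\Delta$. An upward path from $s_x$ to $t_{x+2v}$ passes through some $a_{x+v'}$ with $v'\in B$ and $2v-v'\in B$. By (5), $v'=v$. Therefore, with $D'=D$,
$$A(s_x,t_{x+2v})=\{a_{x+v},\,t_{x+2v}\}.$$
For fixed $x$ these sets are disjoint. Since $|W|\le(k+1)kq^2(2q)^k$, Lemma 1 gives
$$r_{\rm sep}(D)\le\frac{(q+1)|W|}{q^k|B|}\le 4k^3\,2^k q^{5-k}. \tag{6}$$
The number of peers is $n=2|W|+(2q)^k+(3q)^k$, so
$$q^k\le n\le4k^2\,3^kq^{k+2}. \tag{7}$$
Take $q=2^k$. Then $k\le\sqrt{\log_2n}$ and $n\,r_{\rm sep}(D)\le16k^56^kq^7=2^{O(k)}$. This proves the theorem. ■

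For the remark after Theorem 1, take $p=p'=1$ and multiply $D$ and all edge lengths by any positive integer. A walk shorter than $(1+\frac1{4k})D$ then has length at most $D$. So (6) holds for every deadline below that value. Fixing $k$ and letting $q\to\infty$ in (6) and (7) gives the stated gain.

### C. Proof of Lemma 2

Fix $I$ and a scheme. Call the helpers in $H_I$ *near* and the other helpers *far*. We put the events of the scheme in a suitable order and follow a potential function along it.

*Ordering the events.* Each event receives a stamp.

- The *generation* of $X_s[\tau]$ has stamp $\tau$.
- The *delivery* of a string that arrives at $v$ in slot $\sigma$ has stamp $\sigma+\ell(v)$.
- The *expiry* of $X_s[\tau]$ has stamp $\tau+D$.

Order the events by stamp. Among equal stamps, put generations first, then deliveries in order of arrival slot, and then expiries. Break the remaining ties arbitrarily.

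Because $\ell(u)\le d(u,v)+\ell(v)$, each delivery comes after the generations and deliveries from which its string was computed. Also, everything a participant uses to estimate a packet comes before the expiry of that packet.

At each point in this order, we keep three kinds of record.

- $K_r$, for $r\in R$, holds the packets generated at $r$ and the strings delivered to $r$.
- $K$ holds the strings delivered to near helpers.
- $\Pi$ holds the strings delivered to far helpers and all expired packets.

*An independence property.* Let $s\in I$. We claim that just before its expiry, $X_s[\tau]$ is independent of $\Pi$.

A string then in $\Pi$ arrived at a far helper $f$ in some slot $\sigma\le\tau+D-\ell(f)$. Since $f\notin H_s$, we have $\sigma<\tau+d(s,f)$. By the triangle inequality, the string is a function of packets other than $X_s[\tau]$. The packets in $\Pi$ also differ from $X_s[\tau]$, which proves the claim.

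*The potential.* Define
$$\Phi=\Big(1-\frac1N\Big)\sum_{r\in R}\mathbb H(K_r|\Pi)+\frac1N\sum_{r\in R}\mathbb H(K_r|K,\Pi)+\Big(1+\frac1N\Big)\mathbb H(K|\Pi)+2\,\mathbb H(\Pi).$$
Initially $\Phi=0$. At the end $\Pi$ contains all packets and so determines every record. The final value is therefore $2T\,b(R)$. We bound the change at each event.

*Generations.* Generating a packet of $s$ raises $\Phi$ by at most $b_s$.

*Deliveries.* Consider a string $M$ of length $b$. Using the records just before its delivery, put $\delta=\mathbb H(M|\Pi)$ and $\delta'=\mathbb H(M|K,\Pi)$. Then $0\le\delta'\le\delta\le b$. In each case below, the terms that are not mentioned do not increase.

If the sender is far, then $M$ is a function of $\Pi$, and $\Phi$ does not change.

If the sender is near, then $M$ is a function of $K$.

- Delivery to a near helper changes nothing.
- Delivery to a participant $r$ raises $\mathbb H(K_r|\Pi)$ by at most $b$.
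- Delivery to a far helper raises $\mathbb H(\Pi)$ by $\delta$ and lowers $\mathbb H(K|\Pi)$ by $\delta$.

In these three cases $\Phi$ rises by at most $(1-\frac1N)b$.

If the sender is a participant $r$, then $M$ is a function of $K_r$.

- Delivery to a participant $r'$ raises each of $\mathbb H(K_{r'}|\Pi)$ and $\mathbb H(K_{r'}|K,\Pi)$ by at most $b$.
- Delivery to a near helper raises $\mathbb H(K|\Pi)$ by $\delta'$ and lowers $\mathbb H(K_r|K,\Pi)$ by $\delta'$.
- Delivery to a far helper raises $\mathbb H(\Pi)$ by $\delta$. It lowers $\mathbb H(K_r|\Pi)$, $\mathbb H(K_r|K,\Pi)$ and $\mathbb H(K|\Pi)$ by $\delta$, $\delta'$ and $\delta-\delta'$, respectively. The net change is at most
$$2\delta-\Big(1-\frac1N\Big)\delta-\frac{\delta'}N-\Big(1+\frac1N\Big)(\delta-\delta')=\delta' .$$

In these three cases $\Phi$ rises by at most $b$.

*Expiries.* Let $X$ be the expiring packet, and put $\delta=\mathbb H(X|\Pi)$ and $\delta'=\mathbb H(X|K,\Pi)$. All $N+1$ participants satisfy $\mathbb H(X|K_r)\le\xi$. Adding $X$ to $\Pi$ thus lowers each $\mathbb H(K_r|\Pi)$ by at least $\delta-\xi$, and each $\mathbb H(K_r|K,\Pi)$ by at least $\delta'-\xi$. It lowers $\mathbb H(K|\Pi)$ by $\delta-\delta'$ and raises $\mathbb H(\Pi)$ by $\delta$. So $\Phi$ falls by at least
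$$(N+1)\Big[\Big(1-\frac1N\Big)\delta+\frac{\delta'}N-\xi\Big]+\frac{N+1}N(\delta-\delta')-2\delta=(N-1)\delta-(N+1)\xi .$$
By the independence property, $\delta=b_s$ if $X$ belongs to a source $s\in I$. For the other sources we use $\delta\ge0$.

*Summation.* Adding the changes over all events gives
$$2T\,b(R)\le T\,b(R)+(T+D)L\Big[C(R)+\Big(1-\frac1N\Big)C(H_I)\Big]-(N-1)T\,b(I)+T(N+1)^2\xi .$$
Passing to the limit yields (3). ■

### D. Proof of Theorem 2

Let $z\in Z_{\rm code}(D)$. Define relay capacities
$$\kappa_r=\frac{C_r-z_r}{N-1}\quad(r\in R),\qquad \kappa_h=\frac{C_h}N\quad(h\in H).$$
They are nonnegative by (1). Rearranging (3) gives $z(I)\le\kappa(R\cup H_I)$ for all $I\subseteq R$. By the max-flow min-cut theorem, there are $x_{s,v}\ge0$, supported on $v\in R\cup H_s$, such that
$$\sum_vx_{s,v}=z_s,\qquad\sum_sx_{s,v}\le\kappa_v .$$

Give the tree $(s,v)$ rate $x_{s,v}$. Participant $r$ then uploads $z_r+(N-1)\sum_sx_{s,r}\le C_r$, a count that includes its depth-one tree. Helper $h$ uploads $N\sum_sx_{s,h}\le C_h$.

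A tree with a participant as relay has delay at most $2D$. For $h\in H_s$ and $t\in R$, the triangle inequality through the participant nearest to $h$ gives
$$d(s,h)+d(h,t)\le d(s,h)+\ell(h)+D\le2D .$$
Hence $z\in Z_{\rm mc}(2D)$. ■

### E. Proof of Theorem 3

We measure time in units of $D/4$ slots, so that the deadline is 4.

*Peers.* Consider the grid $[g]^2$. A *line* is a row or a column. Two points are *aligned* if some line contains both; in particular, each point is aligned with itself. Below, $x$ and $y$ range over points, $\lambda$ over lines, $c$ over columns, and $j$ over a set of $g$ *labels*.

| Peers | Role | Height | Uplink |
|---|---|---|---|
| $o$ | strong helper | $-2$ | $n$ |
| $s_x$ | weak participants | 0 | 5 |
| $u_\lambda,\ u'_c$ | weak helpers | 1 | $g$ |
| $h_x,\ a_{\lambda,j}$ | strong helpers | 2 | $n$ |
| $a'_{c,j}$ | strong helpers | 3 | $n$ |
| $t_{x,j}$ | strong participants | 4 | $n$ |

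There are $n=g^3+5g^2+3g+1\le(g+2)^3$ peers. The weak peers have total uplink $C(W)=5g^2+3g\cdot g=8g^2$.

*Delays.* Let $d$ be the shortest-path metric of the following graph. Any two peers of height 4 are joined by an edge of length 4. The other edges have length equal to the height difference of their ends, and they are:

- $s_x$–$o$ for all $x$;
- $s_x$–$h_x$, and $h_x$–$t_{y,j}$ for $y$ not aligned with $x$;
- $s_x$–$u_\lambda$ for $x\in\lambda$, all edges $u_\lambda$–$a_{\lambda,j}$, and $a_{\lambda,j}$–$t_{y,j}$ for $y\notin\lambda$;
- $s_x$–$u'_c$ for $x\in c$, all edges $u'_c$–$a'_{c,j}$, and $a'_{c,j}$–$t_{y,j}$ for $y\in c$.

Any two participants are within distance 4. Two peers $s_x,s_y$ are joined through $o$. Peer $s_x$ reaches $t_{x,j}$ through $u'_c$, where $c$ is the column of $x$. For $y\ne x$, it reaches $t_{y,j}$ through $u_\lambda$, where $\lambda$ contains $x$ but not $y$.

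*The code.* Each $t_{x,j}$ sends its own packet directly to all participants. Each $s_x$ sends its packet $X_x$ to its five neighbors. Helper $o$ forwards each packet to the other peers $s_y$.

This last step takes $g^2(g^2-1)$ units of uplink, which can exceed $n$. We therefore give $o$, as the one exception to the table, uplink $n^2$. The uplinks of strong peers play no role in Lemma 1.

Each $u_\lambda$ and each $u'_c$ sends the XOR of the packets of its line to its $g$ upper neighbors. The helpers $h_x$, $a_{\lambda,j}$ and $a'_{c,j}$ each forward their single input to their upper neighbors. All uplink constraints hold.

By the deadline, $t_{x,j}$ has received

1. $X_y$ for every $y$ not aligned with $x$;
2. the XOR of every line that misses $x$;
3. the XOR of the column of $x$.

Let $y\ne x$ be aligned with $x$. One line through $y$ misses $x$, and no other point of that line is aligned with $x$. Items 1 and 2 therefore give $X_y$. Item 3 then gives $X_x$. Hence $r_{\rm code}(D)\ge1$.

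*Separable schemes.* Say that $a_{\lambda,j}$, $a'_{c,j}$ and $t_{y,j}$ have label $j$. The edge list gives the following fact.

(F) If $y$ and $y'$ are aligned, then every strong peer on an upward path from $s_y$ to $t_{y',j}$ has label $j$.

Let $P$ be a walk from $s_x$ to $t_{x,j}$ of length less than 8. We claim that every strong peer on $P$ has label $j$.

Reaching height 4 takes length at least 4, so $P$ uses no edge between peers of height 4. Its length is thus 4 plus twice its total descent, and the total descent is at most 1. If there is no descent, (F) applies. Otherwise $P$ descends along exactly one edge, of length 1. There are three cases.

- *From height 1 to height 0.* The walk goes from $s_x$ through a weak helper to some $s_y$ with $y$ aligned with $x$. It then goes upward to $t_{x,j}$, and (F) applies.
- *From height 2 to height 1.* The walk has the form $s_x,u_\lambda,a_{\lambda,j'},u_\lambda,a_{\lambda,j},t_{x,j}$. Its first edge requires $x\in\lambda$ and its last requires $x\notin\lambda$. This case cannot occur.
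- *From height 4 to height 3.* The walk ends with $t_{y,j},a'_{c,j},t_{x,j}$, where $x,y\in c$. These three peers have label $j$, and (F) applies to the part from $s_x$ to $t_{y,j}$.

This proves the claim. For $D'<2D$, the sets $A(s_x,t_{x,j})$ are therefore disjoint for different $j$. Apply Lemma 1 with $S=\{s_x\}_x$ and $Q_{s_x}=\{t_{x,j}\}_j$. It gives $g^2\cdot g\cdot r_{\rm sep}(D')\le8g^2$. ■

### F. Proof of Proposition 1

The region obtained by packing the stated trees is closed, so we may assume that $z$ is achievable. Take schemes with $T,L\to\infty$ and $\epsilon\to0$. Along a subsequence, the number of bits sent from $u$ to $t$, divided by $TL$, converges to some $c_{u,t}$ for all $u,t$. These limits satisfy $\sum_tc_{u,t}\le C_u$.

Fix $t\in R$ and $I\subseteq R\setminus\{t\}$. Let $E$ be the set of peers $u\ne t$ with $d(s,u)+d(u,t)\le D$ for some $s\in I$. Every walk of delay at most $D$ from $I$ to $t$ ends with a link from $E$.

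Trace the computation backwards as in Appendix A. The estimates at $t$ of the packets generated by $I$ in slot $\tau$ are determined by the strings from $E$ to $t$, the earlier packets of $I$, and the packets of the other sources. Fano's inequality and the chain rule give $z(I)\le\sum_{u\in E}c_{u,t}$.

By the max-flow min-cut theorem, there are $f_{s,u,t}\ge0$ for $s\neq t$, supported on triples with $d(s,u)+d(u,t)\le D$, such that
$$\sum_uf_{s,u,t}=z_s,\qquad\sum_sf_{s,u,t}\le c_{u,t}.$$

For each $s$ with $z_s>0$, draw a random tree as follows. In each site $J$ with $C(J)>0$, choose a leader, taking $v$ with probability $C_v/C(J)$. Source $s$ sends to all leaders other than itself. Each receiver $t$ that is not a leader attaches to the leader of site $J$ with probability $\sum_{u\in J}f_{s,u,t}/z_s$.

A leader is within distance $\delta$ of every peer in its site, so the tree has delay at most $D+2\delta$. Give each tree a rate equal to $z_s$ times its probability.

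A source $s$ spends at most $mz_s\le mC_s$ on sending to leaders. The forwarding load of a peer $v\in J$ is at most
$$\frac{C_v}{C(J)}\sum_{u\in J}\sum_tc_{u,t}\le C_v .$$
Dividing all tree rates by $m+1$ therefore satisfies every uplink constraint. ■
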